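# A multiplier rule on a metric space for thick closed constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplier rule is proved for problems on a complete metric space whose constraint set is a closed, possibly nonconvex, subset of an arbitrary Banach space. The set is assumed to satisfy one geometric condition, called thickness. For every closed set, thickness is necessary and sufficient for the rule to hold at all stationary points, a class that contains the local minimizers and, for continuous data, their limits. For convex sets it is necessary already at minimizers.

*Keywords:* Multiplier rule; Strict derivate; Approximate subdifferential; Normal compactness

## 1. Introduction

A multiplier rule for a constraint $S(w)\in Q$ with values in an infinite-dimensional space $Z$ needs a hypothesis that keeps the multipliers from vanishing. For problems on a complete metric space, McAsey and Mou [13, Theorem 6] proved such a rule when $Z^*$ is strictly convex and $Q$ is closed, convex and finite codimensional. Earlier rules on metric spaces, expressed through variations and tangent cones, are in [5,6]. Mordukhovich and Mou [15] allow nonconvex sets under a regularity assumption on the distance function, and specialize their rule to approximately convex sets in spaces with a uniformly Gâteaux differentiable renorming. Liu, Lü, Zhang and Zhang [12] weaken finite codimensionality for convex $Q$ when $Z$ is reflexive with strictly convex dual. When the domain is also a Banach space, the usual hypotheses are that $Q$ is compactly epi-Lipschitzian [1,9] or, in Asplund spaces, sequentially normally compact [14]. In this paper we find a condition on $Q$ that is necessary as well as sufficient, with no restriction on the Banach space $Z$ and no convexity or regularity of $Q$.

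In Section 2 we define thick sets and prove the multiplier rule (Theorem 5). The multiplier lies in Ioffe's approximate subdifferential of the distance to $Q$, and can be taken in the limiting normal cone when $Z$ is Asplund. It has a criticality property that is stronger than the inequality of [13] and characterizes stationarity. If $Q$ is not thick, the rule fails for a Lipschitz problem at a limit of strict local minimizers. For nonconvex $Q$ we do not claim that this limit is itself a minimizer. In Section 3 we identify thickness in separable spaces, in Asplund spaces and for convex sets, and recover the rule of [13] and the Fritz John condition of [12]. In general, thickness is strictly weaker than the compactly epi-Lipschitzian property, and does not imply sequential normal compactness for approximate normals (Example 1).

As in [6,13], the proof begins with the Ekeland variational principle. Without a smooth norm, this principle yields a set of functionals instead of a single one. The main step (Proposition 2) shrinks this set to one made of approximate multipliers, while the smaller set as a whole still supports the problem. The use of finite-dimensional restrictions in that step comes from Ioffe [7].

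## 2. A multiplier rule for closed sets

Let $(\mathcal W,d)$ be a complete metric space, $Z$ a real Banach space and $Q\subset Z$ a closed set. Let $J:\mathcal W\to\mathbb R$ be lower semicontinuous and $S:\mathcal W\to Z$ continuous.

**Problem.**
$$\text{minimize } J(w),\qquad w\in\mathcal W \text{ with } S(w)\in Q. \tag{1}$$

Throughout, $w_0$ is a feasible point and $q_0=S(w_0)$. The space $\mathbb R\times Z$ carries the maximum norm. We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of a space and its dual, $B(m,r)$ and $B[m,r]$ for open and closed balls, and $d_Q$ for the distance to $Q$. The support function of a nonempty set $P$ of functionals is $\sigma_P(x)=\sup_{p\in P}\langle p,x\rangle$.

We use three standard results.

- *Ekeland's principle* [3]. Let $f$ be real valued, lower semicontinuous and bounded below on a complete metric space with metric $\rho$. For every point $m_1$ and $\lambda>0$ there is $m$ that minimizes $f+\lambda\rho(\cdot,m)$ and satisfies $f(m)+\lambda\rho(m,m_1)\le f(m_1)$.
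- *The minimax theorem* [17]. If $D$ is weak\* compact and convex, $A$ is a convex subset of a normed space, and $f(p,a)$ is weak\* continuous and affine in $p$ and continuous and convex in $a$, then $\inf_A\max_D f=\max_D\inf_A f$.
- *Asplund spaces* [14,16]. In the dual of an Asplund space, bounded sequences have weak\* convergent subsequences, and every weak\* compact convex set is the weak\* closed convex hull of its weak\* strongly exposed points.

We first recall the derivates of [13] and the normals of [7,14].

**Definition 1.** (a) Let $F$ map $\mathcal W$ into a Banach space and let $\delta\ge0$. A vector $v$ belongs to $D^\delta F(w)$ if there are $d^i\downarrow0$ and $w^i$ with $d(w^i,w)\le d^i$ and
$$\limsup_{i\to\infty}\Big\|\frac{F(w^i)-F(w)}{d^i}-v\Big\|\le\delta .$$
It is a *sequential strict derivate*, $v\in D_sF(w_0)$, if $v\in D^{\delta(w)}F(w)$ for all $w$, where $\delta(w)\to\delta(w_0)=0$ as $w\to w_0$.

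(b) Let $d_Q^-(z;h)=\liminf_{t\downarrow0}[d_Q(z+th)-d_Q(z)]/t$. The *approximate subdifferential* $\partial_Ad_Q(q_0)$ consists of the $\psi\in Z^*$ such that, for every finite-dimensional subspace $L\subset Z$ and $\varepsilon>0$, some $z\in B(q_0,\varepsilon)$ satisfies
$$\langle\psi,h\rangle\le d_Q^-(z;h)+\varepsilon\|h\|\quad\text{for all }h\in L .$$

(c) A functional $\psi$ is an *$\varepsilon$-normal* at $q\in Q$ if $\langle\psi,q'-q\rangle\le\varepsilon\|q'-q\|$ for all $q'\in Q$ near $q$. A *limiting normal* at $q_0$ is the weak\* limit of a sequence of $\varepsilon_k$-normals at points $q_k\to q_0$, with $\varepsilon_k\downarrow0$. The set $Q$ is *sequentially normally compact* at $q_0$ if every such sequence with weak\* limit $0$ tends to $0$ in norm.

The following notion will replace finite codimensionality.

**Definition 2.** An *exterior cone* at $q\in Q$ is a closed convex cone $C\ne\{0\}$, with $C\cap(-C)=\{0\}$, such that $q$ is an isolated point of $Q\cap(q+C)$. The set $Q$ is *thin* at $q_0$ if there are $q_k\to q_0$ in $Q$ and exterior cones $C_k$ at $q_k$ such that
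$$\operatorname{dist}(z,C_k)\to0\quad\text{for every }z\in Z .$$
Otherwise $Q$ is *thick* at $q_0$.

With Problem (1) we associate
$$\mathcal M=\{(w,t,q)\in\mathcal W\times\mathbb R\times Q:\ t\ge J(w)\},\qquad G(w,t,q)=(t,S(w)-q),$$
and the point $m_0=(w_0,J(w_0),q_0)$. In the metric
$$\rho(m,m')=d(w,w')+\|q-q'\|+\|G(m)-G(m')\|$$
the space $\mathcal M$ is complete and $G$ is nonexpansive.

**Definition 3.** (a) The point $w_0$ is *stationary* if there is no $a>0$ such that
$$G(m)+ar\mathbb B\subset G(B[m,r])\quad\text{for all }m\in B[m_0,a],\ 0<r\le a. \tag{2}$$

(b) Let $\emptyset\neq P\subset\mathbb B^*$ and $\lambda>0$. A point $m$ is *$(P,\lambda)$-minimal* if
$$\sigma_P\big(G(m')-G(m)\big)+\lambda\rho(m',m)\ge0\quad\text{for all }m'\text{ near }m. \tag{3}$$
We use this term for any nonexpansive map $G$ from a metric space into a Banach space.

(c) A functional $p=(\psi^0,\psi)\in\mathbb B^*$ is a *critical multiplier* if, for every weak\* neighborhood $U$ of $p$ and every $\varepsilon>0$, some point of $B(m_0,\varepsilon)$ is $(U\cap\mathbb B^*,\varepsilon)$-minimal.

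Part (a) follows Kruger's view of stationarity as the failure of linear openness [10]. If $w$ is a local minimizer and $m=(w,J(w),S(w))$, then $(J(w)-ar,0)\notin G(B[m,r])$ for small $r$. Hence local minimizers are stationary. So is a limit $w_0$ of local minimizers $w_k$ with $J(w_k)\to J(w_0)$.

**Example 1.** (a) Let $\mathcal W=Z=\mathbb R$, $Q=(-\infty,0]$, $J(w)=\min\{w,2w\}$ and $S(w)=\max\{w,2w\}$. A strict derivate at $0$ lies on both lines $\mathbb R(1,2)$ and $\mathbb R(2,1)$. Thus $D_s(J,S)(0)=\{0\}$, and the conditions of [13] hold trivially. However, if $|\alpha|,|\beta|\le r$, then
$$\big(w-r,\ t+\alpha,\ q+S(w-r)-S(w)-\beta\big)$$
is a point of $\mathcal M$ within $5r$ of $m=(w,t,q)$, with image $G(m)+(\alpha,\beta)$. So $0$ is not stationary, and by Proposition 1 below it has no nonzero critical multiplier.

(b) Let $Z=\ell^1(\Gamma)$ with $\Gamma$ uncountable, and denote the coordinate vectors by $1_\gamma$. Fix a unit vector $e$ and put
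$$g_n(z)=\|z^+\|+\tfrac1n\|z^-\|,\qquad x_n=2^{-n}e,\qquad r_n=\frac{2^{-n}}{4n}.$$
The functions $g_n$ are convex and nonexpansive. The open sets $H_n=\{z:g_n(z-x_n)<r_n\}$ have disjoint closures. Let $Q=Z\setminus\bigcup_nH_n$.

If $C$ is an exterior cone at $q$, then the part of $q+(C\setminus\{0\})$ in a small ball about $q$ is convex, so it lies in a single $H_n$. Hence $g_n'(q-x_n;\cdot)\le0$ on $C$. For $\gamma$ outside the countable support of $q-x_n$ we have $g_n'(q-x_n;1_\gamma)=1$, and so $\operatorname{dist}(1_\gamma,C)\ge1$. One $\gamma$ serves for a whole sequence of cones. Therefore $Q$ is thick at $0$.

Now take distinct $\gamma_n$ and let $q_n=x_n+r_n1_{\gamma_n}$, so that $q_n\to0$ in $Q$. For $z\in H_n$ near $q_n$ we have $d_Q(z)=r_n-g_n(z-x_n)$. Given a finite-dimensional $L$, choose such a $z$ with $z-x_n$ negative on the countable support of $L$, except at $\gamma_n$. The derivative of $d_Q$ at $z$ along $L$ is the functional $\psi_n$ equal to $-1$ at $\gamma_n$ and $1/n$ elsewhere. Thus $\psi_n\in\partial_Ad_Q(q_n)$, $\|\psi_n\|=1$ and $\psi_n\to0$ weak\*. So this thick set is not sequentially normally compact for approximate normals.

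The first proposition relates critical multipliers to the usual conclusions of a multiplier rule.

**Proposition 1.** (a) *Every critical multiplier $(\psi^0,\psi)$ satisfies*
$$\begin{cases}\psi^0\ge0, & (4.1)\\ \psi^0z^0+\langle\psi,z\rangle\ge0\quad\text{for all }(z^0,z)\in D_s(J,S)(w_0), & (4.2)\\ \psi\in\partial_Ad_Q(q_0). & (4.3)\end{cases}$$
*If $Q$ is convex, then (4.3) implies $\langle\psi,\eta-q_0\rangle\le0$ for all $\eta\in Q$.*

(b) *If there is a nonzero critical multiplier, then $w_0$ is stationary.*

**Proof.** (a) Let $m=(w,t,q)$ be $(P,\lambda)$-minimal. Increasing $t$ in (3) gives $\sigma_P(1,0)\ge-\lambda$. If $v\in D^\delta(J,S)(w)$, insert the points $(w^i,t+J(w^i)-J(w),q)$ in (3) and divide by $d^i$ to get
$$\sigma_P(v)\ge-\delta-\lambda(1+\|v\|+\delta). \tag{5}$$
Varying only $q$ gives
$$\sigma_P(0,q-q')\ge-2\lambda\|q'-q\|\quad\text{for }q'\in Q\text{ near }q. \tag{6}$$
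For $h\in Z$ choose $t_i\downarrow0$ and $q_i\in Q$ with $\|q+t_ih-q_i\|/t_i\to d_Q^-(q;h)\le\|h\|$. Then $\limsup\|q_i-q\|/t_i\le2\|h\|$, and (6) yields
$$\sigma_P(0,-h)\ge-d_Q^-(q;h)-4\lambda\|h\|. \tag{7}$$

Now let $p$ be critical and let $L\subset\mathbb R\times Z$ be finite dimensional. Apply these inequalities at a point of $B(m_0,\varepsilon)$, with $\lambda=\varepsilon$ and
$$P=\{p'\in\mathbb B^*:\|(p'-p)|_L\|<\varepsilon\}.$$
On $L$ we have $\sigma_P\le\langle p,\cdot\rangle+\varepsilon\|\cdot\|$. Since $L$ and $\varepsilon$ are arbitrary, (4.1)–(4.3) follow. For convex $Q$ and $\eta\in Q$ we have $d_Q^-(z;\eta-q_0)\le d_Q(z+\eta-q_0)\le\|z-q_0\|$, which gives the last assertion.

(b) Choose a unit vector $u$ and $b>0$ with $\langle p,u\rangle>b$, and let $U=\{p':\langle p',u\rangle>b\}$. Suppose that (2) holds. Take $\varepsilon<\min\{a,ab\}$ and a $(U\cap\mathbb B^*,\varepsilon)$-minimal point $m\in B(m_0,\varepsilon)$. For small $r$ there is $m'\in B[m,r]$ with $G(m')-G(m)=-aru$. Then (3) gives $-abr+\varepsilon r\ge0$, a contradiction. □

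The next proposition does the work for which a smooth norm is used in [13].

**Proposition 2.** *Let $G$ be a nonexpansive map from a complete metric space $(\mathcal M,\rho)$ into a Banach space $X$. Let $P\subset\mathbb B^*$ be weak\* compact and convex, let $\bar m$ be $(P,\lambda)$-minimal, and let $\varepsilon>0$. Then there is a nonempty set $E\subset P$, with weak\* closed convex hull $D$, such that:*

(a) *$\bar m$ is $(D,2\lambda)$-minimal;*

(b) *for every weak\* open set $U$ meeting $E$, some point of $B(\bar m,\varepsilon)$ is $(U\cap D,4\lambda)$-minimal;*

(c) *if $X$ is Asplund, every weak\* open half-space meeting $E$ contains a $p\in D$ such that some point of $B(\bar m,\varepsilon)$ is $(\{p\},5\lambda)$-minimal.*

**Proof.** Choose $r\in(0,\varepsilon)$ so that inequality (3) at $\bar m$ holds on $A=B[\bar m,r]$. For $m\in A$ and $y\in X$ define
$$H(m,y)=\sigma_P\big(G(m)-G(\bar m)+y\big)+2\lambda\rho(m,\bar m),\qquad \varphi(y)=\inf_{m\in A}H(m,y).$$
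Then
$$H(m,y)\ge\lambda\rho(m,\bar m)-\|y\|,\qquad\varphi(y)\le\|y\|,\qquad\varphi(y')-\varphi(y)\le\sigma_P(y'-y). \tag{8}$$
In particular $\varphi(0)=0$ and $\varphi$ is nonexpansive.

Let $O=\{y:\|y\|<\lambda r/2\}$. Let $E$ consist of the $p\in P$ such that, for every finite-dimensional $L\subset X$ and $\theta>0$, some $y\in O$ satisfies
$$\varphi(y+h)\ge\varphi(y)+\langle p,h\rangle-\theta\|h\|\quad\text{for all small }h\in L. \tag{9}$$
We claim that $E\neq\emptyset$ and
$$\varphi(y')-\varphi(y)\le\sigma_E(y'-y)=\sigma_D(y'-y)\quad\text{for }y,y'\in O. \tag{10}$$

Let $L$ be a finite-dimensional subspace containing $y,y'$, and let $\theta>0$. By the theorems of Rademacher and Fubini, $\varphi|_L$ has at some point of $O\cap L$ a derivative whose value at $y'-y$ is at least $\varphi(y')-\varphi(y)-\theta$. By (8) this derivative is dominated by $\sigma_P$, so the Hahn–Banach theorem extends it to some $p_{L,\theta}\in P$. Let $p$ be a weak\* cluster point of this net, as $L$ increases and $\theta\downarrow0$. Then $\langle p,y'-y\rangle\ge\varphi(y')-\varphi(y)$.

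Given a finite-dimensional $L_0$ and $\theta_0>0$, there is an index with $L\supset L_0$ and $\|(p-p_{L,\theta})|_{L_0}\|<\theta_0/2$. The corresponding point of differentiability satisfies (9) for $L_0,\theta_0$. So $p\in E$, and the claim is proved.

(a) For $m$ near $\bar m$ put $x=G(m)-G(\bar m)$. By (10),
$$0=\varphi(0)\le\varphi(-x)+\sigma_D(x)\le H(m,-x)+\sigma_D(x)=2\lambda\rho(m,\bar m)+\sigma_D(x).$$

(b) Take $p\in U\cap E$, a finite-dimensional $L$ and $\theta\in(0,1)$ such that
$$P'=\{p'\in D:\|(p'-p)|_L\|\le\theta\}\subset U .$$
Choose $y\in O$ and $s>0$ such that $B[y,s]\subset O$ and (9) holds for $\|h\|\le s$. Put $s_0=\theta s/2$. For $\|x\|\le s_0$ and all $h\in L$,
$$\varphi(y)-\varphi(y-x)\le\sigma_D(x+h)-\langle p,h\rangle+\theta\|h\|. \tag{11}$$
For $\|h\|\le s$ this follows from (9) and (10). For $\|h\|>s$ the right side is at least $\langle p,x\rangle+\theta s\ge\|x\|$, which bounds the left side.

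By the minimax theorem, the infimum over $h\in L$ of the right side of (11) is
$$\max_{p'\in D}\ \inf_{h\in L}\big[\langle p',x\rangle+\langle p'-p,h\rangle+\theta\|h\|\big]=\sigma_{P'}(x).$$
Therefore the continuous function
$$\Theta(m,x)=H(m,y-x)+\sigma_{P'}(x)$$
is at least $\varphi(y)$ on $A\times s_0\mathbb B$.

Choose $\tau>0$ with $\tau<\lambda s_0$ and $2\|y\|+2\tau<\lambda r$, and then $m_1\in A$ with $\Theta(m_1,0)<\varphi(y)+\tau$. By (8), $\lambda\rho(m_1,\bar m)<2\|y\|+\tau$. Apply Ekeland's principle to $\Theta$ from $(m_1,0)$, with constant $\lambda$ and the sum metric. The resulting point $(m,x)$ satisfies $\lambda(\rho(m,m_1)+\|x\|)\le\tau$. Hence $\rho(m,\bar m)<r$ and $\|x\|<s_0$.

For $m'$ near $m$ and $\Delta=G(m')-G(m)$, the point $(m',x+\Delta)$ thus lies in $A\times s_0\mathbb B$. The argument of $\sigma_P$ in $\Theta$ is the same at this point as at $(m,x)$. It follows that
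$$-\lambda\big(\rho(m',m)+\|\Delta\|\big)\le\Theta(m',x+\Delta)-\Theta(m,x)\le2\lambda\rho(m',m)+\sigma_{P'}(\Delta).$$
Since $\|\Delta\|\le\rho(m',m)$ and $P'\subset U\cap D$, this proves (b).

(c) The half-space contains a weak\* strongly exposed point $p$ of $D$. So there is a weak\* open half-space $U\ni p$ with $\operatorname{diam}(U\cap D)<\lambda$. Since $U$ meets $D$, it meets $E$. Apply (b) and the inequality $\sigma_{U\cap D}\le\langle p,\cdot\rangle+\lambda\|\cdot\|$. □

We need two lemmas. The first concerns the only way in which the multipliers can be lost in the limit. A *vanishing sequence* for $Q$ at $q_0$ consists of points $q_k\to q_0$ in $Q$, positive numbers $\varepsilon_k\to0$, vectors $e_k\in\mathbb B$ and nonempty weak\* compact convex subsets $P_k$ of the unit ball of $Z^*$ such that, for some $c>0$,
$$\begin{cases}\sigma_{P_k}(q_k-q)\ge-\varepsilon_k\|q-q_k\|\quad\text{for }q\in Q\text{ near }q_k, & (12.1)\\ \langle\psi,e_k\rangle\ge c\quad\text{for all }\psi\in P_k, & (12.2)\\ \sigma_{P_k}(z)\to0\quad\text{for every }z\in Z. & (12.3)\end{cases}$$

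**Lemma 3.** *If $Q$ has a vanishing sequence at $q_0$, then $Q$ is thin at $q_0$.*

**Proof.** The set
$$C_k=\{z:\langle\psi,z\rangle\ge2\varepsilon_k\|z\|\text{ for all }\psi\in P_k\}$$
is a closed convex cone with $C_k\cap(-C_k)=\{0\}$. By (12.1), $q_k$ is isolated in $Q\cap(q_k+C_k)$. Fix $z\in Z$ and $s>0$. For large $k$ and all $\psi\in P_k$,
$$\langle\psi,z+se_k\rangle\ge sc-\sigma_{P_k}(-z)\ge2\varepsilon_k(\|z\|+s),$$
so $z+se_k\in C_k$. Hence $C_k\ne\{0\}$ for large $k$, and $\operatorname{dist}(z,C_k)\to0$. □

The second lemma constructs problems with prescribed strict derivates. Let $K_k\subset\mathbb R\times Z$ be closed convex cones and let $x_k\to x_0=(0,q_0)$. Let $\mathcal W$ consist of a point $w_0$ and the disjoint sheets $\{k\}\times K_k$, and put
$$(J,S)(w_0)=x_0,\qquad(J,S)(k,x)=x_k+x. \tag{13}$$
With $b_k=1/k+\|x_k-x_0\|$, let $\ell(w_0)=0$ and $\ell(k,x)=b_k+\|x\|$. Define $d((k,x),(k,x'))=\|x-x'\|$, and $d(w,w')=\ell(w)+\ell(w')$ for all other pairs.

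**Lemma 4.** *The space $(\mathcal W,d)$ is complete, the map (13) is nonexpansive, and $D_s(J,S)(w_0)$ contains every $v$ with $\|v\|<1$ and $\operatorname{dist}(v,K_k)\to0$.*

**Proof.** The triangle inequality for the norm shows that $d$ is a metric and that (13) is nonexpansive. A Cauchy sequence with infinitely many terms in one sheet converges in that sheet. Any other Cauchy sequence converges to $w_0$.

Choose $v_k\in K_k\cap\mathbb B$ with $v_k\to v$. The points $(k,x+tv_k)$, $t\downarrow0$, show that $v\in D^{\|v-v_k\|}(J,S)(k,x)$. Since $\ell(k,x)\ge1/k$, this error tends to $0$ as $(k,x)\to w_0$.

At $w_0$ take $d^k=\sqrt{b_k}$ and $w^k=(k,d^kv_k)$, along a subsequence on which $d^k$ decreases. Then $d(w^k,w_0)=b_k+d^k\|v_k\|\le d^k$ for large $k$. The difference quotients $v_k+(x_k-x_0)/d^k$ tend to $v$. □

We can now state and prove the main result.

**Theorem 5** *(Multiplier rule). Let $Z$ be a Banach space, $Q\subset Z$ a closed set and $q_0\in Q$. The following are equivalent.*

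(a) *$Q$ is thick at $q_0$.*

(b) *$Q$ has no vanishing sequence at $q_0$.*

(c) *For every Problem (1) and every stationary point $w_0$ with $S(w_0)=q_0$, in particular every such local minimizer, there is a critical multiplier $(\psi^0,\psi)\neq0$. It satisfies (4.1)–(4.3). If $Z$ is Asplund, it can be chosen so that $\psi$ is also a limiting normal at $q_0$.*

(d) *For every Problem (1) with Lipschitz $J$ and $S$, and every limit $w_0$ of strict local minimizers with $S(w_0)=q_0$, some $(\psi^0,\psi)\ne0$ satisfies (4.2).*

**Proof.** Lemma 3 gives (a)⇒(b). The remarks after Definition 3 give (c)⇒(d).

*(b)⇒(c).* The first step is to find $(P,\lambda)$-minimal points with $P$ bounded away from zero. Since (2) fails for $a=1/(2k)$, there are $m\in B[m_0,a]$, $r\in(0,a]$ and $y\notin G(B[m,r])$ with $\|y-G(m)\|\le ar$. Apply Ekeland's principle to $\|G(\cdot)-y\|$ from $m$ with constant $1/k$, as in the usual criteria for openness [8]. We obtain $m_k\in B[m,r/2]$ such that $u=G(m_k)-y\ne0$ and
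$$\|u+G(m')-G(m_k)\|-\|u\|+\tfrac1k\rho(m',m_k)\ge0\quad\text{for all }m'\in\mathcal M .$$
Note that $m_k\to m_0$.

Put $u_k=u/\|u\|$ and $P=\{p\in\mathbb B^*:\langle p,u_k\rangle\ge1/2\}$. If $\|\Delta\|\le\|u\|/4$, a norming functional $p$ of $u+\Delta$ satisfies $\langle p,u\rangle\ge\|u\|-2\|\Delta\|$, so $p\in P$. Hence
$$\|u+\Delta\|-\|u\|\le\langle p,\Delta\rangle\le\sigma_P(\Delta).$$
Thus $m_k$ is $(P,1/k)$-minimal. Proposition 2, with $\lambda=\varepsilon=1/k$, gives sets $E_k\subset D_k$ with
$$\langle p,u_k\rangle\ge\tfrac12\quad\text{for all }p\in D_k. \tag{14}$$

*Case 1: $\limsup_k\sigma_{D_k}(x)>b>0$ for some $x\in\mathbb R\times Z$.* Along a subsequence choose $p_k\in E_k$ with $\langle p_k,x\rangle>b$, and let $p$ be a weak\* cluster point. Then $\langle p,x\rangle\ge b$, so $p\ne0$. Every weak\* open neighborhood of $p$ meets $E_k$ for infinitely many $k$. By Proposition 2(b), $p$ is critical, and Proposition 1 gives (4.1)–(4.3).

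If $Z$ is Asplund, so is $\mathbb R\times Z$. We then choose $p_k=(\psi_k^0,\psi_k)$ in the half-space $\{\langle\cdot,x\rangle>b\}$ by Proposition 2(c), and pass to a weak\* convergent subsequence. Its limit $p$ is nonzero. It is critical because there are $(\{p_k\},5/k)$-minimal points tending to $m_0$. By (6), the $\psi_k$ are $(10/k)$-normals at points tending to $q_0$, so $\psi$ is a limiting normal.

*Case 2: $\limsup_k\sigma_{D_k}(x)\le0$ for every $x$.* Since $\sigma_{D_k}(x)+\sigma_{D_k}(-x)\ge0$, we have $\sigma_{D_k}(x)\to0$ for every $x$. In particular,
$$\sup\{|\psi^0|:(\psi^0,\psi)\in D_k\}\to0. \tag{15}$$
Let $P_k$ be the projection of $D_k$ to $Z^*$, let $e_k$ be the $Z$-component of $u_k$, and let $q_k$ be the $Q$-component of $m_k$. Then (12.3) holds. Proposition 2(a) and (6) give (12.1) with $\varepsilon_k=4/k$. By (14) and (15), condition (12.2) holds with $c=1/4$ for large $k$. This is a vanishing sequence, so (b) excludes Case 2.

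*(d)⇒(a).* Suppose that $Q$ is thin, with $q_k$ and $C_k$ as in Definition 2. Choose $h_k\in C_k$ with $\|h_k\|=1/k$, and apply Lemma 4 to
$$x_k=(0,q_k),\qquad K_k=\{(t,z):z-|t|h_k\in C_k\}.$$
These are closed convex cones, and
$$\operatorname{dist}((t,z),K_k)\le\operatorname{dist}(z,C_k)+|t|/k\to0 .$$
Hence $D_s(J,S)(w_0)$ contains the open unit ball, and only the zero functional satisfies (4.2).

A feasible point close to the vertex $(k,0)$ has the form $(k,(t,z))$, with $z\in C_k$ small and $q_k+z\in Q$. So $z=0$. Then $-|t|h_k\in C_k$, which forces $t=0$. The vertices are therefore isolated feasible points, hence strict local minimizers, and they converge to $w_0$. Thus (d) fails. □

By Proposition 1(b), when $Q$ is thick at $q_0$ the existence of a nonzero critical multiplier is equivalent to stationarity.

Note also that no limiting normal can be omitted from (c). Let $\psi$ be the weak\* limit of $\varepsilon_k$-normals $\psi_k$ at $q_k\to q_0$. Apply Lemma 4 to $x_k=(0,q_k)$ and
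$$K_k=\{(t,z):t+\langle\psi_k,z\rangle\ge2\varepsilon_k\|z\|\}.$$
Feasible points near the $k$th vertex satisfy $t\ge\varepsilon_k\|z\|$, so the vertices are strict local minimizers. Every $(z^0,z)$ of norm less than $1$ with $z^0+\langle\psi,z\rangle>0$ is a strict derivate at $w_0$. So the only solutions of (4.2) are the nonnegative multiples of $(1,\psi)$.

## 3. Special cases

The set $Q$ is *compactly epi-Lipschitzian* at $q_0$ [1] if there are a compact set $K$ and $a>0$ such that
$$q+t\mathbb B\subset Q+tK\quad\text{for all }q\in Q\cap B[q_0,a],\ 0<t\le a. \tag{16}$$
A set $A\subset Z$ is *finite codimensional* if its closed convex hull has nonempty interior in its closed affine hull, and that affine hull has finite codimension. We use the following result of Li and Yong [11, Lemma 3.6, p. 142]: if $A$ is finite codimensional, $f_k\to0$ weak\*, and $\langle f_k,z\rangle\ge-\alpha_k$ for all $z\in A$ with $\alpha_k\to0$, then $\|f_k\|\to0$.

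**Corollary 6.** *Let $Q\subset Z$ be closed and $q_0\in Q$.*

(a) *If $Q$ is compactly epi-Lipschitzian at $q_0$, then it is thick there. The converse holds if $Z$ is separable.*

(b) *If $Z$ is Asplund, then $Q$ is thick at $q_0$ if and only if it is sequentially normally compact there.*

(c) *If $Q$ is convex, then it is thin at $q_0$ if and only if there are $f_k\in Z^*$ with*
$$\|f_k\|=1,\qquad f_k\to0\text{ weak}^*,\qquad\sup_{\eta\in Q}\langle f_k,\eta-q_0\rangle\to0. \tag{17}$$
*In that case there is a Lipschitz problem with a global minimizer $w_0$, $S(w_0)=q_0$, at which only the zero functional satisfies (4.2). Finite codimensional closed convex sets are thick at each of their points.*

**Proof.** By Theorem 5, thinness is equivalent to the existence of a vanishing sequence.

(a) Suppose that (16) holds and that a vanishing sequence exists. For large $k$ and small $t$, write $q_k+te_k=q+t\kappa$ with $q\in Q$ and $\kappa\in K$. By (12.1) and (12.2),
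$$-\varepsilon_k\|\kappa-e_k\|\le\sigma_{P_k}(\kappa-e_k)\le\max_K\sigma_{P_k}-c .$$
The nonexpansive functions $\sigma_{P_k}$ tend to $0$ uniformly on $K$, so this is impossible.

For the converse we use a finite-dimensional form of the drop argument [2]. Let $L_k$ be increasing finite-dimensional subspaces with dense union, and suppose that (16) fails for $K=k(\mathbb B\cap L_k)$ and $a=k^{-2}$. Then there are $q\in Q\cap B[q_0,a]$, $t\in(0,a]$ and $h\in\mathbb B$ such that $q+tA$ misses $Q$, where $A=h+K$. The set $A$ is compact and convex, and $0\notin A$.

Let $s$ be the largest number in $[0,t]$ for which $q+sA$ meets $Q$, and let $q_k$ be a point of that intersection. Then $s<t$, and $q_k+s'A\subset q+(s+s')A$ misses $Q$ for $0<s'\le t-s$. So $C_k=[0,\infty)A$ is an exterior cone at $q_k$. Moreover $\|q_k-q_0\|\le(k+2)/k^2$, and $z+h/k\in C_k$ for $z\in\mathbb B\cap L_k$. Hence $Q$ is thin.

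(b) If $Q$ is not sequentially normally compact, then after normalizing a subsequence we have a weak\* null sequence of unit $\varepsilon_k$-normals. The corresponding singletons give a vanishing sequence.

Conversely, given a vanishing sequence, apply Proposition 2(c) to the map $q\mapsto-q$ on $Q$, at $q_k$, with $P=P_k$ and $\lambda=\varepsilon=\varepsilon_k$. We obtain $5\varepsilon_k$-normals $\psi_k\in P_k$ at points tending to $q_0$. They are weak\* null by (12.3) and have norm at least $c$ by (12.2).

(c) Given a vanishing sequence, convexity extends (12.1) to all $q\in Q$. The minimax theorem then gives
$$f_k\in P_k+\varepsilon_k\mathbb B^*\quad\text{with}\quad\langle f_k,\eta-q_k\rangle\le0\ \text{ for all }\eta\in Q. \tag{18}$$
These functionals are weak\* null and $\|f_k\|\ge c-\varepsilon_k$. After normalization they satisfy (17).

Conversely, assume (17). Choose $h_k$ with $\langle f_k,h_k\rangle=1$ and $\|h_k\|\le2$, and numbers $a_k\to0$ with $a_k>\sup_{\eta\in Q}\langle f_k,\eta-q_0\rangle$. Apply Lemma 4 to
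$$x_k=(0,q_0+a_kh_k),\qquad K_k=\mathbb R\times\ker f_k .$$
The only feasible point is $w_0$, and $D_s(J,S)(w_0)$ contains the open unit ball. This is the required problem, and $Q$ is thin by Theorem 5. Finally, the result of Li and Yong with $A=q_0-Q$ excludes (17) when $Q$ is finite codimensional. □

Theorem 5 and Corollary 6(c) contain [13, Theorem 6], without the assumption on $Z^*$. They also apply to convex sets that are not finite codimensional, as in the following example (compare [4]). Let $Z$ be the space of bounded, countably supported functions on an uncountable set, with the supremum norm. Its nonnegative cone $Q$ spans $Z$ and has empty interior. Functionals satisfying (17) are eventually nonpositive on $Q$, so there is one countable set $A$ with $\|f_k\|=-\langle f_k,1_A\rangle$ for all large $k$. This contradicts weak\* convergence to $0$, so $Q$ is thick.

When $Q$ is thin, the derivates of a particular problem may still exclude Case 2. This gives the Fritz John condition of [12, Theorem 2.1] at stationary points and in any Banach space. We do not consider the enhanced conclusions of that theorem.

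**Corollary 7.** *Let $Q$ be closed and convex, let $w_0$ be stationary, and let $V\subset Z$ be such that $V-Q$ is finite codimensional. Suppose that there are $R>0$ and $\delta(w)\to\delta(w_0)=0$ such that $D^{\delta(w)}(J,S)(w)$ meets $[-R,R]\times\{z\}$ for all $z\in V$ and all $w$ in a fixed neighborhood of $w_0$. Then there is a nonzero critical multiplier.*

**Proof.** Let $\psi\in Z^*$. Apply Ekeland's principle to $\langle\psi,S(\cdot)\rangle$ on a small closed ball about $w_0$, with a large constant $\Lambda$. At the resulting interior point $w$ we get $\langle\psi,z\rangle\ge-\Lambda-\delta(w)\|\psi\|$ for all $z\in V$. By uniform boundedness $V$ is bounded, so we may assume $V\subset R\mathbb B$.

Suppose that Case 2 occurs in the proof of Theorem 5. Let $\delta_k$ be the supremum of $\delta(w)$ over $(w,t,q)\in B(m_k,1/k)$, so that $\delta_k\to0$. For $p=(\psi^0,\psi)\in E_k$ and $z\in V$, use Proposition 2(b) with
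$$U=\{p':|\langle p'-p,(\pm R,z)\rangle|<1/k\}.$$
Inequality (5) then gives, for large $k$,
$$R|\psi^0|+\langle\psi,z\rangle+\tfrac1k\ge-\delta_k-\tfrac4k(1+R+\delta_k).$$
By (15) there are $\alpha_k\to0$ such that $\langle\psi,z\rangle\ge-\alpha_k$ for all $z\in V$ and all $(\psi^0,\psi)\in E_k$, hence for all $\psi\in P_k$. The functionals in (18) therefore satisfy
$$\langle f_k,z-\eta+q_0\rangle\ge-\alpha_k-R\varepsilon_k-\|f_k\|\,\|q_k-q_0\|\quad\text{for }z\in V,\ \eta\in Q .$$
They are weak\* null and bounded away from zero in norm. This contradicts the result of Li and Yong for $A=V-Q+q_0$. Hence Case 1 occurs. □
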